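\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{When is Internal Regret Harder than External Regret\\ with Partial Monitoring?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\omu}{\overline{\mu}}

\begin{document}
\maketitle

\begin{abstract}
With partial monitoring, calibration yields strategies with no internal
regret, and these have no external regret. We ask whether the
implications can be reversed, game by game. They can in every finite
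game: calibration with respect to a fixed family of overlapping convex
cells brings the internal regret down to the optimal external regret of
that game, up to logarithmic factors and to the $\sqrt{n}$ fluctuations
caused by the player's own randomization.

The converse fails when the opponent has a compact set of actions. We
give a game whose flags form a segment, with external regret
$O(\sqrt{n\log n})$ and internal regret at least of order $n^{4/7}$. We
also give a game that has an externally consistent strategy but no
internally consistent one.
\end{abstract}

\section*{Introduction}
External regret, internal regret and calibration are closely related in
finite games with full monitoring. Foster and Vohra~\cite{FV} obtained
calibration from internal regret, and Blum and Mansour~\cite{BM}
obtained internal regret from external regret without changing its
order of growth. With partial monitoring, a player only receives random
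signals. At best he can learn their laws, which form a vector called
the flag, so he evaluates a mixed action by the worst payoff compatible
with that flag. Rustichini~\cite{Rus} defined external regret in this
way. Lehrer and Solan~\cite{LS} defined internal regret: each mixed
action should be a best response to the average flag of the stages
where it was used. Perchet~\cite{P10} showed that calibration implies
internal consistency, which implies external consistency. He extended
these results to an opponent with a compact set of actions, provided
that the flags form a polytope.

We ask whether this chain can be followed backwards. Given a game in
which the external regret can be kept small, can the internal regret be
kept as small? The usual reductions do not answer this question. The
worst compatible payoff is not linear in the flag, so a mixed action
can be a best response to two flags and a bad response to their
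average.

\medskip
The known rates do not answer it either. Perchet~\cite{P11} bounded the
cumulative internal regret by $O(n^{2/3})$ in every finite game, using
calibration with respect to a Laguerre diagram (see also Mannor,
Perchet and Stoltz~\cite{MPS}). This is optimal for the hardest games.
Foster and Rakhlin~\cite{FR} obtained $O(\sqrt n)$ under local
observability, for the linear notion of internal regret that compares
true payoffs of pure actions. Lattimore~\cite{Lat} characterized the
exponent of Rustichini's external regret in each finite game, against
flags fixed in advance, and found a game where it equals $4/7$. We know
of no game by game result for the regret of Lehrer and Solan.

\medskip
Definitions are recalled in section~\ref{secmodel}. In
section~\ref{secfinite} we prove the converse for all finite games. The
optimal internal regret is at most $O(\log^2 n)$ times the optimal
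external regret, plus a term $O(\sqrt n)$ that disappears when each
stage is counted according to the probabilities used by the player.
The bound holds with high probability against an adaptive opponent, and
uses a finite set of mixed actions that does not depend on $n$. The
main step replaces Vorono\"i and Laguerre diagrams by a family of
overlapping convex cells, obtained from linear programming duality.

In section~\ref{seccompact} we turn to the compact case of~\cite{P10}.
If the flags form a polytope, both regrets are sublinear, but we show
that their exponents can differ. Without this assumption, external
consistency can be achievable while internal consistency is not.

\section{Partial monitoring: from internal to external regret}\label{secmodel}
A finite game is given by finite sets $I$, $J$ and $S$, a payoff
function $\rho:I\times J\to[-1,1]$ and a signalling function
$\bs:J\to\Delta(S)^I$, both extended linearly. The elements of
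$\cS=\bs(\Delta(J))$ are the \textsl{flags}.

Player~1 fixes a finite family $\{x(l)\in\Delta(I),\,l\in L\}$, whose
indices are called \textsl{types}. At stage $t$ he draws a type $l_t$
with some law $\pi_t\in\Delta(L)$, then an action $i_t$ with law
$x(l_t)$. Simultaneously Player~2 chooses $y_t\in\Delta(J)$, with flag
$\mu_t=\bs(y_t)$. The payoff is $\rho_t=\rho(i_t,y_t)$ and the signal
$s_t$ has law $\mu_t^{i_t}$. Player~1 only knows his past types,
actions and signals. Player~2 may use all past actions and signals.

For $x\in\Delta(I)$ and $\mu\in\cS$, let
\[W(x,\mu)=\min_{y\in\Delta(J),\ \bs(y)=\mu}\rho(x,y),\qquad
V(\mu)=\max_{x\in\Delta(I)}W(x,\mu),\]
and let $D(x,\mu)=V(\mu)-W(x,\mu)\geq0$. The functions $W(x,\cdot)$ and
$V$ are convex, but $D(x,\cdot)$ need not be. We write $N_n(l)$ for the
set of stages $t\le n$ of type $l$, $\omu_n(l)$ for the average flag on
this set, and $\omu_n$ for the average flag on the first $n$ stages.

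\begin{definition}[Rustichini~\cite{Rus}, Lehrer and Solan~\cite{LS}]
The cumulative external and internal regrets at stage $n$ are
\[\mathcal{E}_n=nV(\omu_n)-\sum_{t=1}^n\rho_t\qquad\mbox{and}\qquad
\cI_n=\sum_{l\in L}|N_n(l)|\,D\big(x(l),\omu_n(l)\big).\]
\end{definition}
We also use the \textsl{weighted} internal regret $\widetilde{\cI}_n$.
It is defined like $\cI_n$, except that stage $t$ contributes to the
size and to the average flag of type $l$ with weight $\pi_t[l]$ instead
of $\mathbf{1}\{l_t=l\}$.

The optimal external regret is
$\Ext_n=\inf_\sigma\sup_\tau\E_{\sigma,\tau}[\mathcal{E}_n]$, where
$\sigma$ and $\tau$ are strategies of Players~1 and~2. We define
$\Int_n$ and $\widetilde{\Int}_n$ in the same way from $\cI_n$ and
$\widetilde{\cI}_n$. In these infima the finite family of types is
arbitrary and may depend on $n$. One comparison follows from the
argument of~\cite{P10}, Proposition~3.10.

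\begin{proposition}\label{propeasy}
$\Ext_n\le\Int_n$ and $\Ext_n\le\widetilde{\Int}_n$.
\end{proposition}
\textbf{Proof: } By convexity,
$nV(\omu_n)\le\sum_l|N_n(l)|V(\omu_n(l))$. By definition of $W$,
$\sum_{t\in N_n(l)}\rho(x(l),y_t)\ge|N_n(l)|W(x(l),\omu_n(l))$. The same
inequalities hold with weights. We conclude with
$\E[\rho_t]=\E[\rho(x(l_t),y_t)]=\E[\sum_l\pi_t[l]\rho(x(l),y_t)]$.
$\hfill\Box$

\begin{remark}\label{remempirical}
In~\cite{P10}, Definition~2.3, $x(l)$ is replaced by the empirical
distribution of the actions on $N_n(l)$. Since $W$ is Lipschitz in $x$,
for a fixed family of types this changes $\cI_n$ by $O(\sqrt n)$ in
expectation and by $o(n)$ almost surely.
\end{remark}

\section{Finite case: from external to internal regret}\label{secfinite}
We compare both regrets with a quantity defined in the one-stage game.
A \textsl{box} is a set
$B=\prod_{i,s}[\alpha_{is},\beta_{is}]\subset[0,1]^{I\times S}$ that
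meets $\cS$. For $x\in\Delta(I)$, let
\[D(x,B)=\max_{\mu\in B\cap\cS}D(x,\mu),\qquad
\omega(x,B)=\sum_{i\in I}x[i]\sum_{s\in S}
\big(\sqrt{\beta_{is}}-\sqrt{\alpha_{is}}\big)^2.\]

\begin{definition}
The index of the game at horizon $n$ is
\[\Gamma_n=\sup_{B}\ \min_{x\in\Delta(I)}\
\frac{D(x,B)}{1/n+\omega(x,B)}.\]
\end{definition}
In words, the index is small if every box has a mixed action that is
either a good response to all its flags, or informative enough about
them to justify its cost. It is nondecreasing in $n$. It is a relative
of the information ratio of~\cite{Lat} and of the decision-estimation
coefficient (see Foster, Rakhlin, Sekhari and Sridharan~\cite{FRSS}).
The reason for using boxes appears in Lemma~\ref{lemcells}.

\begin{theorem}\label{thmfinite}
For every finite game there exist a finite family of types and a
constant $C$ such that the following holds for every $n\ge2$.
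\begin{enumerate}
\item[i)] $\Gamma_n\le C\,\Ext_n$.
\item[ii)] For every $\delta\in(0,1)$, Player~1 has a strategy with
these types such that, against every $\tau$, with probability at least
$1-\delta$ and for all $t\le n$:
\[\widetilde{\cI}_t\le C\,\Gamma_n\log^2\frac n\delta
\qquad\mbox{and}\qquad
\cI_t\le C\,\Gamma_n\log^2\frac n\delta+C\sqrt{n\log\frac n\delta}.\]
\item[iii)] The optimal regrets satisfy
\[\Ext_n\le\widetilde{\Int}_n\le C\,\Ext_n\log^2n,\qquad
\Ext_n\le\Int_n\le C\big(\Ext_n\log^2n+\sqrt n\big).\]
\end{enumerate}
\end{theorem}

Here are the main ideas. A strategy with small external regret must
deal with each box, and this bounds the index. Next, we replace the
non-convex functions $D(x,\cdot)$ by finitely many convex majorants,
without increasing their maximum on any box. Each majorant becomes a
type. It then suffices to control finitely many linear inequalities on
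the average flag of each type. This is a calibration problem, which we
solve at the rate given by the index.

\subsection{From external regret to boxes}
The following piecewise linearity is known (see~\cite{P11,MPS}). We
prove the form that we need.

\begin{lemma}\label{lemX}
There is a finite set $X\subset\Delta(I)$ such that every
$x\in\Delta(I)$ is a convex combination $\sum_{a\in X}p_a\,a$ with
$D(x,\cdot)=\sum_{a\in X}p_aD(a,\cdot)$ on $\cS$. Moreover
$V=\max_{k\in K}v_k$ on $\cS$, for a finite family of affine functions
$v_k$.
\end{lemma}
\textbf{Proof: } Every edge of a polytope
$\{y\in\Delta(J),\,\bs(y)=\mu\}$ is parallel to a line of the form
$\ker\bs\cap\mathbb{R}^{J'}$, with $J'\subset J$. Let $E$ be the finite
set of unit vectors of these lines. Given $x$, let $Q(x)$ be the
polytope of those $x'\in\Delta(I)$ such that $\rho(x',e)\ge0$ for every
$e\in E$ with $\rho(x,e)\ge0$. It contains $x$, and there are finitely
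many such polytopes. Let $X$ be the set of all their vertices.

Fix $\mu$, and a vertex $y$ of $\{y\in\Delta(J),\,\bs(y)=\mu\}$ that
minimizes $\rho(x,\cdot)$. For $x'\in Q(x)$, the function
$\rho(x',\cdot)$ does not decrease along any edge leaving $y$, so $y$
minimizes it too. Hence $W(\cdot,\mu)$ is linear on $Q(x)$, which is
the first claim. It follows that $V=\max_{a\in X}W(a,\cdot)$. Each
$W(a,\cdot)$ has a polyhedral epigraph, which gives the second claim.
$\hfill\Box$

\medskip
The next proof adapts the stopping argument of Lattimore~\cite{Lat}.

\begin{proposition}\label{proplower}
$\Ext_n\ge\Gamma_n/(8|X|^4)$.
\end{proposition}
\textbf{Proof: } Fix a strategy of Player~1. By Kuhn's theorem we may
assume that the law $x_t$ of $i_t$ is a function of
$\mathfrak{h}_{t-1}=(i_u,s_u)_{u<t}$. For $\mu\in\cS$, let $\tau_\mu$
choose at each stage some $y_t$ with flag $\mu$ that minimizes
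$\rho(x_t,\cdot)$. Against it,
$\E[\mathcal{E}_n]=\E[\sum_{t\le n}D(x_t,\mu)]$.

Fix a box $B$, and let $\gamma=\min_xD(x,B)/(1/n+\omega(x,B))$ and
$q=|X|$. For $a\in X$, let $\nu_a$ maximize $D(a,\cdot)$ on $B\cap\cS$.
By Lemma~\ref{lemX}, for every $x$,
\begin{equation}\label{eqtest}
\gamma\Big(\frac1n+\omega(x,B)\Big)\le D(x,B)\le\sum_ap_aD(a,\nu_a)
\le\sum_aD(x,\nu_a).
\end{equation}
Let $\theta=1/(4q^2)$, and let $T\le n$ be the first stage such that
$\sum_{t\le T}(1/n+\omega(x_t,B))\ge\theta$. Then $T-1$ is a stopping
time, and $x_1,\dots,x_T$ are functions of $\mathfrak{h}_{T-1}$. Let
$P_a$ be the law of $\mathfrak{h}_{T-1}$ against $\tau_{\nu_a}$.

For $a,b\in X$, put
\[A_t=\sum_{i,s}x_t[i]\sqrt{\nu_a^i[s]\nu_b^i[s]}\ \ge\
1-\omega(x_t,B)/2,\]
so that $\prod_{t<T}A_t\ge1-\theta/2$. The function
$\sqrt{P_aP_b}/\prod_{t<T}A_t$ is a probability on stopped histories,
with transitions $x_t[i]\sqrt{\nu_a^i[s]\nu_b^i[s]}/A_t$. Therefore
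$\sum\sqrt{P_aP_b}\ge1-\theta/2$. The total variation distance between
$P_a$ and $P_b$ is thus at most
$\sqrt{1-(1-\theta/2)^2}\le\sqrt\theta=1/(2q)$.

By (\ref{eqtest}), the $q$ events
$\{\sum_{t\le T}D(x_t,\nu_a)\ge\gamma\theta/q\}$ cover all histories.
Fix $b$. For some $a$, the $a$-th event has $P_b$-probability at least
$1/q$, hence $P_a$-probability at least $1/(2q)$. Since $D\ge0$, the
expected regret against $\tau_{\nu_a}$ is at least
$\gamma\theta/(2q^2)=\gamma/(8q^4)$. $\hfill\Box$

\subsection{From boxes to convex cells}
\begin{lemma}\label{lemcells}
For every $a\in X$ there is a finite family $\mathcal{G}_a$ of
functions, each a maximum of $|K|$ affine functions, such that:
\begin{enumerate}
\item[i)] $g\ge D(a,\cdot)$ on $\cS$, for every $g\in\mathcal{G}_a$;
\item[ii)] for every box $B$, some $g\in\mathcal{G}_a$ satisfies
$\max_{B\cap\cS}g=D(a,B)$.
\end{enumerate}
\end{lemma}
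\textbf{Proof: } We have $D(a,\cdot)=\max_k\varphi_k$, where
$\varphi_k=v_k-W(a,\cdot)$. Fix $k$ and let
$u_j=v_k(\bs(j))-\rho(a,j)$. For a box $B=[\alpha,\beta]$, linear
programming duality gives
\begin{align*}
\max_{B\cap\cS}\varphi_k
&=\max\big\{\langle u,y\rangle:\ y\in\Delta(J),\
\alpha\le\bs(y)\le\beta\big\}\\
&=\min_{(b,\lambda^+,\lambda^-)\in P_k}\
b+\langle\lambda^+,\beta\rangle-\langle\lambda^-,\alpha\rangle,
\end{align*}
where $P_k$ is defined by $\lambda^+\ge0$, $\lambda^-\ge0$ and
$b+\langle\lambda^+-\lambda^-,\bs(j)\rangle\ge u_j$ for all $j\in J$.
The polyhedron $P_k$ does not depend on $B$. It contains no line, so
the minimum is attained at one of its finitely many vertices.

To each vertex associate the affine function
$h(\mu)=b+\langle\lambda^+-\lambda^-,\mu\rangle$. The constraints of
$P_k$ imply $h\ge\varphi_k$ on $\cS$. On $B$, we have
$h\le b+\langle\lambda^+,\beta\rangle-\langle\lambda^-,\alpha\rangle$,
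which equals $\max_{B\cap\cS}\varphi_k$ if the vertex is optimal for
$B$. We take for $\mathcal{G}_a$ all the functions $\max_kh_k$, where
$h_k$ is associated to a vertex of $P_k$. $\hfill\Box$

\medskip
The polytopes $\{\mu\in\cS,\,g(\mu)=0\}$ are the cells announced in the
introduction. They cover $\cS$, as one sees by taking boxes reduced to
a point. The action $a$ is a best response throughout each of its
cells, and the cells may overlap.

\subsection{Calibration with respect to overlapping cells}
Consider any finite family of types $\{x(l),\,l\in L\}$ and any affine
functions $h_{l,k}$, for $(l,k)\in L\times K$. Let $m=|L||K|$, and let
$H>0$ be a bound on all the $|h_{l,k}|$ on $\cS$.

\begin{definition}
The calibration score at stage $t$ is
\[\mathcal{C}_t=\sum_{l,k}\Big(\sum_{u\le t}\pi_u[l]\,
h_{l,k}(\mu_u)\Big)^+.\]
\end{definition}
Calibration with respect to a grid $\{\mu(l)\}$, as in~\cite{P10},
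corresponds to $h_{l,k}(\mu)=\|\mu-\mu(l)\|^2-\|\mu-\mu(k)\|^2$. Here
the choice of a type also determines what Player~1 observes.

\begin{theorem}\label{thmcalib}
Let $n\ge1$ and $\gamma\ge0$. Assume that for every box $B$ there is
$l\in L$ such that
\begin{equation}\label{eqbox}
h_{l,k}(\mu)\le\gamma\Big(\frac1n+\omega(x(l),B)\Big),\qquad
\forall k\in K,\ \forall\mu\in B\cap\cS.
\end{equation}
Then for every $\delta\in(0,1)$ Player~1 has a strategy such that,
against every $\tau$, with probability at least $1-\delta$,
\[\max_{t\le n}\mathcal{C}_t\le
C_0\,m(m\gamma+H)\log^2(2mn/\delta),\]
where $C_0$ is an absolute constant.
\end{theorem}

The strategy keeps a positive \textsl{credit} for each pair $w=(l,k)$,
and multiplies it at each stage by a factor that depends on the signal.
The law of the type and these factors are chosen together by a convex
program. This follows the exploration by optimization method of
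Lattimore and Szepesv\'ari~\cite{LSz} and Lattimore and
Gy\"orgy~\cite{LG}, used with a logarithmic barrier in~\cite{Lat}. Part
of a credit is set aside whenever it reaches a new level, to absorb the
estimation errors. This plays the role of the increasing learning rates
of Lee, Luo, Wei and Zhang~\cite{LLWZ}.

Let
\[\Lambda=4\log(2mn/\delta)\ge2,\qquad M=4\Lambda(8m\gamma+2H).\]
For $\pi\in\Delta(L)$, let $x_\pi=\sum_l\pi[l]x(l)$, and let
$\E_{\pi,\mu}$ be the expectation on $I\times S$ with weights
$x_\pi[i]\mu^i[s]$. For $w=(l,k)$, let
$r^w(\pi,\mu)=\pi[l]h_{l,k}(\mu)$.

\begin{lemma}\label{lemstage}
Assume (\ref{eqbox}). For all credits $c^w\ge M$, there exist
$\pi\in\Delta(L)$ and functions
$\xi^w:I\times S\to[-\frac1{2\Lambda},\frac1{2\Lambda}]$ such that, for
every $\mu\in\cS$:
\begin{align}
\frac{r^w(\pi,\mu)}{c^w}+\E_{\pi,\mu}\big[\xi^w+\Lambda(\xi^w)^2\big]
&\le0,\qquad\forall w,\label{eqA}\\
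\sum_w\E_{\pi,\mu}\big[-\xi^w+\Lambda(\xi^w)^2\big]-\frac1n
&\le0.\label{eqB}
\end{align}
\end{lemma}
\textbf{Proof: } Take as variables $\pi$ and
$\zeta^w(i,s)=x_\pi[i]\xi^w(i,s)$. They range over a compact convex
set, on which the left-hand sides are continuous and convex (with
$0^2/0=0$). These are also affine in $\mu$, so only the finitely many
flags $\bs(j)$ matter. By the minmax theorem, it suffices to satisfy
each convex combination of the inequalities. Such a combination puts a
weight $p_w$ on (\ref{eqA}) at some $\nu_w\in\cS$, for each $w$, and a
weight $p_0$ on (\ref{eqB}) at some $\nu_0\in\cS$. Call $\Psi$ its
left-hand side.

Let $B$ be the smallest box containing $\nu_0$ and all the $\nu_w$. Let
$\pi$ be the Dirac mass at the type $l$ given by (\ref{eqbox}), and
write $x=x(l)$ and $\omega=\omega(x,B)$. Given $w$, $i$ and $s$, put
$u=p_w\nu_w^i[s]$ and $v=p_0\nu_0^i[s]$, and choose
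\[\xi^w(i,s)=\frac{v-u}{2\Lambda(u+v)}\qquad(\mbox{or }0\mbox{ if }u=v=0).\]
The contribution of $\xi=\xi^w(i,s)$ to $\Psi$ is $x[i]$ times
\[(u-v)\xi+\Lambda(u+v)\xi^2=-\frac{(u-v)^2}{4\Lambda(u+v)}
\le-\frac{(\sqrt u-\sqrt v)^2}{4\Lambda}.\]
Define the unit vectors $e_w=\big(\sqrt{x[i]\nu_w^i[s]}\big)_{i,s}$,
and $e_0$ likewise. Let $d_w=\|\sqrt{p_w}e_w-\sqrt{p_0}e_0\|^2$ and
$d=\sum_wd_w$. We obtain
\[\Psi\le\frac{\min\{H,\gamma(1/n+\omega)\}}{M}\sum_wp_w
-\frac{p_0}n-\frac d{4\Lambda}.\]

We need two estimates. First, $\sqrt{p_w}\le\sqrt{p_0}+\sqrt{d_w}$, so
$\sum_wp_w\le2mp_0+2d$. Second, $d_w$ is at least the squared distance
from $\sqrt{p_0}e_0$ to the line spanned by $e_w$, so
\[d_w\ge p_0\big(1-\langle e_w,e_0\rangle^2\big)
\ge\frac{p_0}2\|e_w-e_0\|^2.\]
Each endpoint of each side of $B$ is a coordinate of $\nu_0$ or of some
$\nu_w$, so $\omega\le2\sum_w\|e_w-e_0\|^2$. Hence $p_0\omega\le4d$,
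and
\[\Psi\le\frac{2m\gamma}M\Big(\frac{p_0}n+4d\Big)+\frac{2H}Md
-\frac{p_0}n-\frac d{4\Lambda}\le0\]
by the choice of $M$. $\hfill\Box$

\bigskip
\textbf{Proof of Theorem~\ref{thmcalib}:} Each $w$ starts with a credit
$c^w_1=M$ and a ceiling $\kappa^w_1=2M$. At stage $t$, Player~1 applies
Lemma~\ref{lemstage} to the current credits and uses the resulting law
$\pi_t$. Let $\xi^w_t$ be the value of $\xi^w$ at $(i_t,s_t)$. Dropping
the superscript $w$, he computes $\widehat c_t=c_t(1+\xi_t)$ and sets
\[(c_{t+1},\kappa_{t+1})=\left\{\begin{array}{lll}
(M,\ \kappa_t)&\mbox{if }\widehat c_t<M&\mbox{(a refill),}\\
(\widehat c_t/2,\ 2\kappa_t)&\mbox{if }\widehat c_t>\kappa_t
&\mbox{(a withdrawal),}\\
(\widehat c_t,\ \kappa_t)&\mbox{otherwise.}&
\end{array}\right.\]
Since $|\xi_t|\le1/2$, we always have $M\le c_t\le\kappa_t$. Let $F_t$
be the total amount added by refills up to stage $t$, and let
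$Y_t=\sum_{u\le t}r^w(\pi_u,\mu_u)$. We write $\E_t$ for the
expectation given the past and $\mu_t$. We first bound $Y_t$ by the
refills, then we bound the refills.

\medskip
Each withdrawal removes at least half of the increase of the ceiling,
so the total withdrawn up to stage $t$ is at least $\kappa_{t+1}/2-M$.
As $c_{t+1}\ge c_1$, this gives
$-\sum_{u\le t}c_u\xi_u\le F_t+M-\kappa_{t+1}/2$. By (\ref{eqA}),
\[Y_t\le F_t+M-\frac{\kappa_{t+1}}2+Z_t,\qquad
Z_t=\sum_{u\le t}c_u\big(\xi_u-\E_u[\xi_u+\Lambda\xi_u^2]\big).\]
For $\kappa\in\{2M,4M,\dots,2^nM\}$, let $Z_t^\kappa$ be the same sum
restricted to the stages where $\kappa_u\le\kappa$. At such a stage
$a=\Lambda c_u/\kappa$ is at most $\Lambda$, so $|a\xi_u|\le1/2$ and
\[\E_u[e^{a\xi_u}]\le1+\E_u[a\xi_u+a^2\xi_u^2]
\le\exp\big(a\,\E_u[\xi_u+\Lambda\xi_u^2]\big).\]
Thus $\exp(\Lambda Z_t^\kappa/\kappa)$ is a supermartingale, and
$\max_tZ_t^\kappa$ exceeds $\kappa/4$ with probability at most
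$e^{-\Lambda/4}=\delta/(2mn)$. Since $Z_t=Z_t^{\kappa_t}$, with
probability at least $1-\delta/2$:
\begin{equation}\label{eqY}
Y_t\le F_t+M-\kappa_{t+1}/4,\qquad\forall w,\ \forall t\le n.
\end{equation}

\medskip
We have $Y_n\ge-nH\ge-nM/2$ and $F_n\le nM/2$, so (\ref{eqY}) implies
$c_{n+1}\le\kappa_{n+1}\le8nM$. The update rule gives
\[\log\frac{c_{n+1}}M=\sum_{t\le n}\log(1+\xi_t)
+\sum_{\mathrm{refills}}\log\frac M{\widehat c_t}
-\log\frac{\kappa_{n+1}}{2M}.\]
Since $\log(M/\widehat c_t)\ge(M-\widehat c_t)/M$, it follows that
\begin{equation}\label{eqF}
F_n/M\le2\log(8n)-\sum_{t\le n}\log(1+\xi_t).
\end{equation}
For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. So, by the
inequality of arithmetic and geometric means and by (\ref{eqB}),
\[\E_t\Big[\prod_w(1+\xi^w_t)^{-1/m}\Big]
\le\frac1m\sum_w\E_t\big[(1+\xi_t^w)^{-1}\big]\le1+\frac1{mn}.\]
By Markov's inequality,
$-\sum_w\sum_{t\le n}\log(1+\xi^w_t)\le1+m\log(2/\delta)$ with
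probability at least $1-\delta/2$. On both events, (\ref{eqY}) and
(\ref{eqF}) give, for all $t\le n$,
\[\mathcal{C}_t=\sum_w(Y^w_t)^+\le\sum_w(F^w_n+M)
\le mM\big(2\log(8n)+2+\log(2/\delta)\big),\]
which is the announced bound. $\hfill\Box$

\subsection{From calibration to internal regret}
\textbf{Proof of Theorem~\ref{thmfinite}:} Part i) is
Proposition~\ref{proplower}. If $\Gamma_1=0$, the box
$[0,1]^{I\times S}$ shows that one mixed action is a best response to
every flag, and playing it gives no internal regret. So we assume that
$\Gamma_1>0$.

Let $L=\{(a,g):\,a\in X,\ g\in\mathcal{G}_a\}$. For $l=(a,g)$, let
$x(l)=a$ and write $g=\max_kh_{l,k}$. None of this depends on $n$.
Given a box $B$, let $x=\sum_ap_aa$ attain the minimum in the
definition of $\Gamma_n$, decomposed as in Lemma~\ref{lemX}. Since
$p_aD(a,B)\le D(x,B)$ for each $a$, and $\omega(\cdot,B)$ is linear,
\[\sum_ap_aD(a,B)\le|X|\,\Gamma_n\sum_ap_a\Big(\frac1n+\omega(a,B)\Big).\]
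So some $a\in X$ satisfies $D(a,B)\le|X|\Gamma_n(1/n+\omega(a,B))$. By
Lemma~\ref{lemcells}~ii), condition (\ref{eqbox}) holds with
$\gamma=|X|\Gamma_n$. As $\Gamma_n\ge\Gamma_1>0$,
Theorem~\ref{thmcalib} bounds $\max_{t\le n}\mathcal{C}_t$ by
$O(\Gamma_n\log^2(n/\delta))$ with probability at least $1-\delta/2$.

By Lemma~\ref{lemcells}~i), $\widetilde{\cI}_t\le\mathcal{C}_t$ and
\[\cI_t\le\mathcal{C}_t+\sum_{l,k}\Big|\sum_{u\le t}
\big(\mathbf{1}\{l_u=l\}-\pi_u[l]\big)h_{l,k}(\mu_u)\Big|.\]
The inner sums are martingales with increments bounded by $H$, so ii)
follows from the Hoeffding-Azuma inequality. Their expected absolute
values are at most $H\sqrt n$, and $\mathcal{C}_n\le mHn$ always.
Taking $\delta=1/n$ and using i) gives the upper bounds in iii). The
lower bounds are Proposition~\ref{propeasy}. $\hfill\Box$

\subsection{Remarks on the algorithm}
\begin{itemize}
\item[a)] The strategy is tuned with an upper bound on $\Gamma_n$. At
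each stage it solves the convex system (\ref{eqA})--(\ref{eqB}), whose
size does not depend on $n$. The number of types can be very large, and
we have not tried to reduce it.

\item[b)] The horizon need not be known. Restart at each stage $2^j$,
with horizon $2^j$ and $\delta=4^{-j}$. The calibration score is
subadditive over blocks, so by the Borel-Cantelli lemma this single
strategy satisfies, almost surely,
$\widetilde{\cI}_n=O(\Ext_n\log^3n)$ and
$\cI_n=O(\Ext_n\log^3n+\sqrt{n\log n})$.

\item[c)] Proposition~\ref{proplower} only uses constant flags. So the
minimax regret of~\cite{Lat}, where flags are fixed in advance and
stage $t$ is evaluated by $W(x_t,\mu_t)$, lies between
$\Gamma_n/(8|X|^4)$ and $\Ext_n$. In the game of~\cite{Lat}, Theorem~9,
we get $\limsup\log\Int_n/\log n=4/7$, where the bound of~\cite{P11}
gives $2/3$.

\item[d)] The overlap of the cells matters. Let $I=\{o,1,2\}$ and
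$J=\{0,\frac13,\frac23,1\}$, with $\rho(o,j)=-1$,
$\rho(1,j)=(\frac13-j)^+$ and $\rho(2,j)=(j-\frac23)^+$. Only $o$ is
informative, and its signal is a Bernoulli variable of parameter $j$.
Actions $1$ and $2$ are best responses on $[0,\frac23]$ and
$[\frac13,1]$. Every interval shorter than $\frac13$ lies in one of
these cells, so $\Gamma_n$ is bounded. Suppose that we separate the two
actions at $\frac12$ instead, with the functions $\pm(\mu-\frac12)$.
Then an interval of length $n^{-1/3}$ centered at $\frac12$ forces
$\gamma$ in (\ref{eqbox}) to be at least of order $n^{2/3}$.
\end{itemize}

\section{Compact case}\label{seccompact}
In the compact case of~\cite{P10}, section~3.2, $I$ and $S$ remain
finite. Player~2 chooses a pair $(U_t,\mu_t)$ in a compact convex set
$\mathcal{K}\subset\mathbb{R}^I\times\Delta(S)^I$, the graph of a
closed-convex signalling map. The payoff is $\rho_t=U_t^{i_t}$, and
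\[W(x,\mu)=\min\{\langle x,U\rangle:\ (U,\mu)\in\mathcal{K}\}.\]
The set of flags $\cS$ is the projection of $\mathcal{K}$. The other
definitions and Proposition~\ref{propeasy} are unchanged.

\subsection{A polytope of flags: the rates can differ}
When $\cS$ is a polytope, the average internal regret can be made
arbitrarily small (\cite{P10}, Theorem~2.6 and Proposition~3.3). We
show that Theorem~\ref{thmfinite} nevertheless fails, in a variant of
the label efficient game (\cite{P10}, Example~2.1).

\begin{example}[Label efficient prediction with hidden payoffs]\label{exlabel}
Let $I=\{o,g,b\}$ and $S=\{0,1\}$. Actions $g$ and $b$ give a constant
signal. Action $o$ gives the signal $1$ with probability $\mu$, and we
identify the flag with $\mu\in[0,1]$. Let $\mathcal{K}$ be the convex
hull of the pairs $(U,\mu)$ with
\[U^o=u^2-1,\qquad U^g=u^2+2(\mu-u),\qquad U^b=u^2,\qquad u,\mu\in[0,1].\]
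With $p=x[g]$, we have $\langle x,U\rangle=(u-p)^2+2p\mu-p^2-x[o]$, so
\[W(x,\mu)=2p\mu-p^2-x[o],\qquad V(\mu)=\mu^2,\qquad
D(x,\mu)=(p-\mu)^2+x[o].\]
\end{example}
In words, the weight of $g$ is a forecast of the flag. The internal
regret is its squared calibration error plus the cost of the
observations.

\begin{theorem}\label{thmrates}
In Example~\ref{exlabel}, $\Ext_n=O(\sqrt{n\log n})$, whereas there is
$c>0$ such that $\Int_n\ge c\,n^{4/7}$ and
$\widetilde{\Int}_n\ge c\,n^{4/7}$ for all large $n$.
\end{theorem}
The lower bound allows any number of types. To prove it, we let the
flag increase through $k$ phases. Player~1 must then use mostly
different types in different phases, so small hidden perturbations of
the phases cannot cancel. Qiao and Valiant~\cite{QV} also use phases in
their lower bound for calibration with full monitoring, and we borrow
their way of preserving an error until the last stage. The upper bound
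is the usual gradient descent for strongly convex losses (Hazan,
Agarwal and Kale~\cite{HAK}).

\medskip
\textbf{Proof of the upper bound:} Let $\eta=\sqrt{\log n/n}$. At stage
$t$, play $o$ with probability $\eta$ and $g$ with probability
$(1-\eta)q_t$. Here $q_1=0$ and $q_{t+1}$ is the projection on $[0,1]$
of $q_t-\frac2t(q_t-\widehat\mu_t)$, where
$\widehat\mu_t=s_t\mathbf{1}\{i_t=o\}/\eta$ is an unbiased estimator of
$\mu_t$. The expected payoff of the stage is at least
$2q_t\mu_t-q_t^2-3\eta$. Hence
\[\E[\mathcal{E}_n]\le3\eta n+1+\E\Big[\max_q\sum_{t\le n}
\big((q_t-\mu_t)^2-(q-\mu_t)^2\big)\Big],\]
where $q$ ranges over $\{0,\frac1n,\dots,1\}$. The update satisfies
\[2(q_t-\widehat\mu_t)(q_t-q)\le\frac t2\big((q_t-q)^2-(q_{t+1}-q)^2\big)
+\frac2t(q_t-\widehat\mu_t)^2.\]
Moreover $(q_t-\mu_t)^2-(q-\mu_t)^2=2(q_t-\mu_t)(q_t-q)-(q_t-q)^2$. So
the sum inside the maximum is at most
\[\sum_{t\le n}\frac2t(q_t-\widehat\mu_t)^2+G_n(q),\qquad
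G_n(q)=\sum_{t\le n}\Big(2(\widehat\mu_t-\mu_t)(q_t-q)
-\frac{(q_t-q)^2}2\Big).\]
The first sum has expectation $O(\log n/\eta)$. We have
$|\widehat\mu_t-\mu_t|\le1/\eta$, with conditional variance at most
$1/\eta$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then shows that
$\exp(\eta G_t(q)/8)$ is a supermartingale. Hence
$\E[\max_qG_n(q)]\le8\log(n+1)/\eta$, and the bound follows.
$\hfill\Box$

\medskip
\textbf{Proof of the lower bound:} We treat $\cI_n$. The proof for
$\widetilde{\cI}_n$ is the same, with every count and every sum over
stages of type $l$ weighted by $\pi_t[l]$.

Fix a strategy of Player~1 and let $R=\sup_\tau\E[\cI_n]$. Let
\[k=\lceil n^{1/7}\rceil,\qquad\beta=k^{-3/2},\qquad\theta=\frac1{100k},\]
with $n$ large enough for $\beta\le\theta/2$. We assume that
$R\le10^{-5}n/k^3$ and derive a contradiction.

Divide the $n$ stages into $k$ consecutive phases of length at most
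$2n/k$. In phase $r$, Player~2 uses the flag
$\lambda_r+\beta\epsilon_r$, where $\lambda_r=\frac14+\frac r{2k}$ and
the $\epsilon_r$ are independent uniform signs. Write $p(l)=x(l)[g]$
and $p_t=p(l_t)$. The \textsl{home} of type $l$ is a phase $r$ that
minimizes $|p(l)-\lambda_r|$. Let $H_r$ be the number of stages of
phase $r$ whose type has home $r$.

\medskip
\textsl{Step 1: types are mostly used at home.} Let $t_r$ be the last
stage of phase $r$. If Player~2 switches to the flag $0$ after $t_r$,
the quantities $|N_t(l)|\big((p(l)-\omu_t(l))^+\big)^2$ can no longer
decrease. Therefore
\begin{equation}\label{eqstop}
\E\Big[\sum_l|N_{t_r}(l)|\big((p(l)-\omu_{t_r}(l))^+\big)^2\Big]\le R,
\qquad\forall r.
\end{equation}
Given $l$, let $r$ be the last phase with $\lambda_r\le p(l)-\theta$,
if there is one. Up to stage $t_r$ we have $p(l)-\mu_t\ge\theta/2$, so
\[\sum_{t\in N_{t_r}(l)}(p_t-\mu_t)^+\le
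\frac2\theta\,|N_{t_r}(l)|\big((p(l)-\omu_{t_r}(l))^+\big)^2.\]
At all other stages of type $l$, $p_t-\mu_t\le2\theta$. Summing over
$l$ and using (\ref{eqstop}) for each $r$, we get
$\E[\sum_t(p_t-\mu_t)^+]\le2\theta n+2kR/\theta$. By the Cauchy-Schwarz
inequality, $|\sum_t(p_t-\mu_t)|\le\sqrt{n\cI_n}$. Since
$|z|=2z^+-z$,
\[\E\Big[\sum_t|p_t-\mu_t|\Big]\le4\theta n+\frac{4kR}\theta+\sqrt{nR}
\le5\theta n=\frac n{20k}.\]
When a type is used outside its home,
$|p_t-\mu_t|\ge\frac1{4k}-\beta\ge\frac1{5k}$. Hence
$\E[\sum_rH_r]\ge3n/4$.

\medskip
\textsl{Step 2: the signs remain hidden.} Let $\mathcal{F}$ be the
information of Player~1 after stage $n$, and
$z_r=\E[\epsilon_r|\mathcal{F}]$. The likelihood of his history
factorizes over the phases, so the signs are independent given
$\mathcal{F}$. The posterior mean of $\epsilon_r$ is a martingale that
only moves when $o$ is played in phase $r$. If its current value is
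$z$, the conditional variance of such a move is
\[\frac{\mathrm{Cov}(\epsilon_r,s_t)^2}{\mathrm{Var}(s_t)}
=\frac{\beta^2(1-z^2)^2}{\mathrm{Var}(s_t)}\le10\beta^2,\]
because all flags lie in $[\frac18,\frac78]$. The expected number of
stages where $o$ is played is at most $R\le10^{-5}k^4$. So
$\E[\sum_rz_r^2]\le10\beta^2R\le k/8$, and with Step~1,
\begin{equation}\label{eqhome}
\E\Big[\sum_rH_r(1-z_r^2)\Big]\ge\frac{3n}4-\frac{2n}k\cdot\frac k8
=\frac n2.
\end{equation}

\medskip
\textsl{Step 3: hidden signs create regret.} Let $n_r$ be the number of
stages whose type has home $r$, and $Q_r$ the sum of $\mu_t-p_t$ over
these stages. By Cauchy-Schwarz, $\cI_n\ge\sum_rQ_r^2/n_r$, where terms
with $n_r=0$ are omitted. Given $\mathcal{F}$, $Q_r$ is an affine
function of the independent signs, in which $\epsilon_r$ has
coefficient $\beta H_r$. Hence
\[\E[Q_r^2|\mathcal{F}]\ge\beta^2H_r^2(1-z_r^2)
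\ge\beta^2\big(H_r(1-z_r^2)\big)^2.\]
Using Cauchy-Schwarz with $\sum_rn_r=n$, then (\ref{eqhome}), we obtain
\[R\ge\frac{\beta^2}n\,\E\Big[\Big(\sum_rH_r(1-z_r^2)\Big)^2\Big]
\ge\frac{\beta^2n}4=\frac n{4k^3}.\]
This is a contradiction. So $R>10^{-5}n/k^3$, which is of order
$n^{4/7}$. $\hfill\Box$

\subsection{A general set of flags: external without internal consistency}
Following~\cite{P10}, a strategy is \textsl{externally consistent} if
$\limsup\mathcal{E}_n/n\le0$ almost surely against every $\tau$. It is
\textsl{$(L,\varepsilon)$-internally consistent} if, against every
$\tau$ and for every $l$ in the finite set $L$,
\[\limsup_{n\to\infty}\frac{|N_n(l)|}n
\Big(D\big(x(l),\omu_n(l)\big)-\varepsilon\Big)\le0
\qquad\mbox{almost surely.}\]
As in Remark~\ref{remempirical}, using empirical actions instead of
$x(l)$ gives the same notion.

\begin{theorem}\label{thmexist}
There is a compact game, with two actions and with signals that do not
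depend on the action, in which Player~1 has an externally consistent
strategy but no $(L,\varepsilon)$-internally consistent strategy, for
any finite $L$ and any $\varepsilon<1/4$.
\end{theorem}
The set of flags will have a sequence of faces, the $k$-th of which
requires more than $k/2$ types. Positive payoffs occur only in very
thin layers around these faces. For all but one value of $k$, the first
flag of the play keeps the average out of the $k$-th layer until
Player~1 has had time to learn.

\medskip
\textbf{Proof: } Let $I=\{1,2\}$ and $|S|=4$, and identify a flag with
a point of $\Delta(S)$. Choose coordinates in which $\Delta(S)$
contains the unit ball $\mathbf{B}$ of $\mathbb{R}^3$. For $k\ge2$,
choose unit vectors $e_k$ and numbers $d_k>0$ such that, with
$a_k(\mu)=1-d_k-\langle e_k,\mu\rangle$, the caps
$\{\mu\in\mathbf{B},\,a_k(\mu)\le d_k\}$ are pairwise disjoint. Let
\[\cS=\{\mu\in\mathbf{B}:\ a_k(\mu)\ge0,\ \forall k\}.\]
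It contains each disc $P_k=\{\mu\in\mathbf{B},\,a_k(\mu)=0\}$.

Choose $k$ distinct points $v_{k,1},\dots,v_{k,k}$ on the boundary
circle of $P_k$. Their convex combinations with all weights at most
$1/2$ have norm at most some $r_k<1$. Let
$\phi_k(\mu)=(\|\mu\|-r_k)^+/(1-r_k)$. For constants $M_k\ge2/d_k$ to
be fixed later, define
\[f_1=\sup_k\,(\phi_k-M_ka_k)^+,\qquad
f_2=\sup_k\,(\tfrac12-M_ka_k)^+.\]
These functions are convex and lower semi-continuous from $\cS$ to
$[0,1]$. So the set
\[\mathcal{K}=\{(U,\mu):\ \mu\in\cS,\ f_i(\mu)\le U^i\le1
\mbox{ for }i=1,2\}\]
is compact and convex, and $W(x,\mu)=x[1]f_1(\mu)+x[2]f_2(\mu)$. On
$P_k$ we have $f_1=\phi_k$ and $f_2=1/2$.

\medskip
\textsl{No strategy is internally consistent.} Suppose that one is, and
let $k=2|L|$. Player~2 plays by blocks, the total length of the earlier
blocks being negligible with respect to the current one. Each block has
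$k$ phases of equal length, and the flag in phase $j$ is $v_{k,j}$. All
average flags lie in $P_k$, where $D$ is continuous.

Fix a play on which the consistency inequalities hold. Along a
subsequence of blocks, the fraction of the block made of stages of
phase $j$ and type $l$ converges to some $m_{l,j}$, with
$\sum_lm_{l,j}=1/k$. Consider a type with $m_l=\sum_jm_{l,j}>0$, and
the first $j$ with $m_{l,j}>0$. At the end of phase $j$, this type has
a positive limit frequency and its average flag tends to $v_{k,j}$.
Hence
\[D(x(l),v_{k,j})=x(l)[2]/2\le\varepsilon.\]
At the end of the block, its average flag tends to
$z=\sum_j(m_{l,j}/m_l)v_{k,j}$. If all these weights were at most
$1/2$, we would have $\phi_k(z)=0$, hence
$D(x(l),z)=x(l)[1]/2\le\varepsilon$. This is impossible since
$\varepsilon<1/4$. So $m_l<2\max_jm_{l,j}\le2/k$, and
$1=\sum_lm_l<2|L|/k=1$, a contradiction.

\medskip
\textsl{Some strategy is externally consistent.} Let Player~1 make
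forecasts $\nu_t\in\cS$ of the flags. Grouping the stages by forecast,
let
\[\Theta_n=\sum_\nu\frac{|N_n(\nu)|}n\,\|\omu_n(\nu)-\nu\|.\]
Signals are unbiased observations of the flags, so we can use
calibration on a finite grid and the Hoeffding-Azuma inequality
(\cite{FV}; \cite{P10}, proof of Theorem~2.6), projecting the forecasts
on $\cS$. For every $j$, this gives a strategy and an integer $N_j$
such that, against every $\tau$, with probability at least $1-2^{-j}$,
$\Theta_n\le2^{-j}$ for all $n\ge N_j$. Use the $j$-th strategy on a
block of length $T_j\ge2^j(N_j+N_{j+1}+T_1+\dots+T_{j-1})$. The
quantity $n\Theta_n$ is subadditive over blocks. By the Borel-Cantelli
lemma, almost surely $\Theta_n\le3\cdot2^{-j}$ throughout block $j+1$
for all large $j$. So there is a deterministic sequence
$\varepsilon_n\to0$, independent of the $M_k$, such that almost surely
$\Theta_n\le\varepsilon_n$ for all large $n$.

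Player~1 plays $i(\nu_t)$, where $i(\nu)=1$ if, for some $k$, $\nu$
lies in the $k$-th cap and $\phi_k(\nu)\ge1/2$, and $i(\nu)=2$
otherwise. Let $V_k=\max\{\phi_k,\frac12\}-M_ka_k$, so that
$V=\sup_kV_k^+$. With $C_k=\max\{2/d_k,\,1/(1-r_k)\}$, which does not
depend on $M_k$, we claim that
\begin{equation}\label{eqlip}
V_k(\mu)-W(i(\nu),\mu)\le C_k\|\mu-\nu\|,\qquad\forall\mu,\nu\in\cS.
\end{equation}
This is clear if $V_k(\mu)\le0$. Otherwise $a_k(\mu)\le d_k/2$. If
$\nu$ is outside the $k$-th cap, then $\|\mu-\nu\|\ge d_k/2$, while the
left-hand side is at most $1$. If $\nu$ is inside, bound $f_{i(\nu)}$
from below by its $k$-th term. The terms $M_ka_k(\mu)$ cancel, and the
left-hand side is at most $|\phi_k(\mu)-\phi_k(\nu)|$. This proves
(\ref{eqlip}).

Let $\overline{\rho}_n\ge0$ be the average payoff. Since $V_k$ and
$W(i,\cdot)$ are convex, (\ref{eqlip}) gives
$V_k(\omu_n)-\overline{\rho}_n\le C_k\Theta_n$. Now choose $n_k\ge2$
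such that $C_k\varepsilon_n\le1/k$ for all $n\ge n_k$, and set
$M_k=n_k/d_k$. The flag $\mu_1$ lies in at most one cap. For every
other $k$ we have $a_k(\omu_n)\ge d_k/n$, so $V_k(\omu_n)\le0$ as long
as $n\le n_k$. Almost surely, for all large $n$ and all these $k$,
\[V_k(\omu_n)-\overline{\rho}_n\le\min\{1/k,\ C_k\varepsilon_n\},\]
and the bound $C_k\varepsilon_n$ also holds for the exceptional $k$.
The supremum of these bounds over $k$ tends to $0$. Hence
$\limsup\big(V(\omu_n)-\overline{\rho}_n\big)\le0$. $\hfill\Box$

\section*{Concluding remarks}
In a finite game, external regret, weighted internal regret and
calibration with respect to suitable cells have the same optimal rate
up to logarithmic factors. The same holds for the unweighted internal
regret whenever this rate is at least $\sqrt n$. Finiteness enters
through Lemmas~\ref{lemX} and~\ref{lemcells}, which provide finitely
many types suited to all boxes. Theorems~\ref{thmrates}
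and~\ref{thmexist} show that it cannot be dropped. They concern the
regret of Lehrer and Solan, and not the variant in terms of actual
payoffs that is also considered in~\cite{P10}.

We do not know whether the factor $\log^2n$ is needed, nor whether the
term $\sqrt n$ can be removed from the bound on $\Int_n$. We have not
determined the exact exponent of the internal regret in
Example~\ref{exlabel}.

\end{document}
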